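# A Short Proof of the Rate Bounds for a Variant of the Hybrid Proximal Extragradient Method for Strongly Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the pointwise rate bounds of Alves and Svaiter for their variant of the hybrid proximal extragradient method, with the same hypotheses and constants. One expansion of two squares replaces their auxiliary functions and minimization problems. As in their proof, each of the two best-iterate bounds is obtained at its own index. Their statement asks for a common index, and a two-step example shows that this is false in general. We obtain a common index when the stepsizes are constant, when the strong monotonicity parameter is zero, or when no enlargement is used. For arbitrary runs, we obtain one after modifying the second bound.

**Keywords** Hybrid proximal extragradient method · Strongly monotone operators · Enlargements · Pointwise convergence rates

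**Mathematics Subject Classification** 47H05 · 47J20 · 90C60 · 65K10

## 1 Introduction

Many problems in optimization and equilibrium theory amount to finding a zero of a maximal monotone operator. The proximal point method of Martinet [1] and Rockafellar [2] does this through a sequence of regularized subproblems. In the hybrid proximal extragradient (HPE) method of Solodov and Svaiter [3], these subproblems are solved only up to a relative error, and the operator may be replaced by its ε-enlargement [4]. Complexity bounds for the HPE method are due to Monteiro and Svaiter [5].

Alves and Svaiter [6] adapted the method to the sum of a strongly monotone and a monotone operator. Their main result, [6, Theorem 3.1], bounds the distance to a solution, the residual and the enlargement parameter. Its proof attaches a quadratic function to each iteration and identifies the new iterate as the minimizer of a regularization of that function. It then evaluates the minimum, using the formula for the squared norm of a convex combination, and expands around the minimizer to reach a descent inequality.

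The purpose of this note is to show that all four steps can be omitted. We place the origin at the approximate solution of the subproblem and expand the squared distances from the old and new iterates to a solution. The expansion has two parts: the error criterion bounds one, and monotonicity bounds the other. All the rates then follow from one telescoping sum.

One point in the statement of [6, Theorem 3.1(b)] needs correction. Two best-iterate bounds are asserted there at a single index, but the proof gets them by minimizing two different quantities. We prove both bounds in full generality, each at its own index, and show by an example that a single index need not exist. We also give a single-index version valid for every run. For stepsizes bounded away from zero, we recover [6, Corollary 3.1] exactly as stated, including its common index.

The closest earlier argument is that of Gonçalves, Melo and Monteiro [7, Lemma 2.5], which builds on the Bregman version of the HPE method of Solodov and Svaiter [8]. These works express the error criterion through the distances from the approximate solution to the two iterates, and our expansion is a weighted form of the Euclidean case of [7, Lemma 2.5(a)]. Like [9], they concern the plain extragradient update. The formula for the residual of the subproblem that we start from occurs in [6, proof of Lemma 5.1], where it serves only to verify the error criterion for one instance. Our use of monotonicity is that of [6, Proposition 3.1(c)], and the selection of an index by a weighted minimum follows [5, Section 4].

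The update of [6] also appears in the quasi-Newton methods of Jiang, Jin and Mokhtari [10] and Jiang and Mokhtari [11]. These treat single-valued operators, without enlargements and under stricter error criteria. We know of no earlier proof of the bounds of [6] in their full generality other than the original one.

Section 2 fixes the notation. Section 3 states the method and proves the bounds, without using any result from the literature. Section 4 contains the example.

## 2 Basic Concepts and Notation

Throughout, $X$ is a real Hilbert space. For $\eta\ge0$, an operator $A:X\rightrightarrows X$ is called *$\eta$-strongly monotone* if

$$\langle a-a',x-x'\rangle\ge\eta\|x-x'\|^2\qquad\text{whenever } a\in A(x),\ a'\in A(x'). \tag{1}$$

*Monotone* means $0$-strongly monotone. A monotone operator is *maximal* if no other monotone operator has a graph containing its graph.

For a maximal monotone $B$ and $\varepsilon\ge0$, the *$\varepsilon$-enlargement* [4] is given by

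$$b\in B^{[\varepsilon]}(x)\iff \langle b-b',x-x'\rangle\ge-\varepsilon\quad\text{whenever } b'\in B(x'). \tag{2}$$

In particular, $B(x)\subset B^{[\varepsilon]}(x)$.

## 3 Rates of Convergence for Inclusions with Strongly Monotone Operators

The problem is to find $x\in X$ with

$$0\in A(x)+B(x), \tag{3}$$

under the hypotheses of [6]:

A.1) $A$ is maximal monotone and $\eta$-strongly monotone, with $\eta\ge0$;

A.2) $B$ is maximal monotone;

A.3) problem (3) has a solution.

> **Algorithm 1: The HPE variant of Alves and Svaiter**
>
> (0) Fix $x_0\in X$ and $\sigma\in[0,1[$. For $k=1,2,\dots$, perform steps 1 and 2.
>
> (1) Take any $\lambda_k>0$, $\sigma_k\in[0,\sigma]$, $\varepsilon_k\ge0$ and $y_k,v_k\in X$ satisfying
>
> $$v_k\in A(y_k)+B^{[\varepsilon_k]}(y_k),\qquad \frac{\|\lambda_kv_k+y_k-x_{k-1}\|^2}{1+2\lambda_k\eta}+2\lambda_k\varepsilon_k\le\sigma_k^2\|y_k-x_{k-1}\|^2. \tag{4}$$
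>
> (2) Put
>
> $$x_k=\frac{x_{k-1}-\lambda_kv_k+2\lambda_k\eta y_k}{1+2\lambda_k\eta}. \tag{5}$$

The inclusion in (4) holds at every index by construction, so we do not repeat it in the statements below. Fix a run of Algorithm 1, set $\mu_0:=1$, and write

$$\theta_k:=1+2\lambda_k\eta,\qquad \mu_k:=\theta_k\mu_{k-1},\qquad c_k:=1+\sigma\sqrt{\theta_k},\qquad r_k:=\|x_{k-1}-y_k\|.$$

The following proposition contains all that we need about one iteration.

**Proposition 3.1** *For every $k\ge1$ and every solution $x^*$ of (3):*

*(a) $\lambda_k\|v_k\|\le c_kr_k$ and $2\lambda_k\varepsilon_k\le\sigma^2r_k^2$;*

*(b) $\theta_k\|x_k-x^*\|^2-\|x_{k-1}-x^*\|^2\le-(1-\sigma^2)r_k^2$.*

*Proof* Put $p:=x_{k-1}-y_k$, $q:=x_k-y_k$ and $z:=x^*-y_k$, and drop the index $k$. The update (5) says that $\theta q=p-\lambda v$. Hence the first norm in (4) equals $\theta\|q\|$, and

$$\lambda v=p-\theta q,\qquad \theta\|q\|^2+2\lambda\varepsilon\le\sigma^2\|p\|^2. \tag{6}$$

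(a) By (6), $2\lambda\varepsilon\le\sigma^2\|p\|^2$ and $\lambda\|v\|\le\|p\|+\theta\|q\|\le(1+\sigma\sqrt\theta)\|p\|$.

(b) Write $v=a+b$ with $a\in A(y)$ and $b\in B^{[\varepsilon]}(y)$, and take $a^*\in A(x^*)$ with $-a^*\in B(x^*)$. By (1) and (2),

$$\langle v,z\rangle=\langle a-a^*,z\rangle+\langle b+a^*,z\rangle\le-\eta\|z\|^2+\varepsilon.$$

Now expand the squares, using (6) and $\theta-1=2\lambda\eta$:

$$\begin{aligned}
\theta\|q-z\|^2-\|p-z\|^2&=\theta\|q\|^2-\|p\|^2+2\lambda\big(\langle v,z\rangle+\eta\|z\|^2\big)\\
&\le\theta\|q\|^2-\|p\|^2+2\lambda\varepsilon\;\le\;-(1-\sigma^2)\|p\|^2. \qquad\square
\end{aligned}$$

We can now prove the main theorem. The bounds (7), (8) and (9) below are the bounds (13), (14) and (15) of [6, Theorem 3.1], in shorter notation.

**Theorem 3.1** *Assume A.1–A.3. Let $x^*$ solve (3), let $d_0$ be the distance from $x_0$ to the solution set, and put*

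$$D:=\frac{d_0^2}{1-\sigma^2},\qquad S_k:=\sum_{j=1}^k\frac{\lambda_j^2\mu_{j-1}}{c_j^2},\qquad T_k:=\sum_{j=1}^k\lambda_j^2\mu_{j-1}.$$

*Then, for every $k\ge1$:*

*(a) the $k$-th iterate satisfies*

$$\|v_k\|\le\frac{c_k}{\lambda_k}\sqrt{\frac{D}{\mu_{k-1}}},\qquad \varepsilon_k\le\frac{\sigma^2D}{2\lambda_k\mu_{k-1}}, \tag{7}$$

$$\|x^*-x_k\|\le\frac{\|x^*-x_0\|}{\sqrt{\mu_k}}; \tag{8}$$

*(b) there are indices $i,\ell\in\{1,\dots,k\}$ such that*

$$\|v_i\|\le\sqrt{\frac{D}{S_k}},\qquad \varepsilon_\ell\le\frac{\sigma^2D\lambda_\ell}{2T_k}; \tag{9}$$

*(c) the index $i$ in (b) can be chosen so that, in addition,*

$$\varepsilon_i\le\frac{\sigma^2D\lambda_i}{2c_i^2S_k}, \tag{10}$$

*and one can take $\ell=i$ if $\eta=0$, if $\lambda_1=\dots=\lambda_k$, or if $\varepsilon_1=\dots=\varepsilon_k=0$.*

*Proof* Multiply Proposition 3.1(b) at index $j$ by $\mu_{j-1}$ and sum over $j\le k$. The sum telescopes to

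$$\mu_k\|x_k-x^*\|^2+(1-\sigma^2)\sum_{j=1}^k\mu_{j-1}r_j^2\le\|x_0-x^*\|^2.$$

This gives (8) and, on taking the infimum over all solutions, $\sum_{j\le k}\mu_{j-1}r_j^2\le D$. In particular $r_k^2\le D/\mu_{k-1}$, which Proposition 3.1(a) turns into (7).

Given $t_1,\dots,t_k>0$, let $m$ minimize $r_j/t_j$ over $j\le k$. Since $r_j\ge t_jr_m/t_m$ for each $j$, the bound on the sum gives

$$r_m^2\le\frac{D\,t_m^2}{\sum_{j=1}^k\mu_{j-1}t_j^2}. \tag{11}$$

Let $i$ be this index for $t_j=\lambda_j/c_j$, and let $\ell$ be this index for $t_j=\lambda_j$. Then

$$r_i^2\le\frac{D\lambda_i^2}{c_i^2S_k},\qquad r_\ell^2\le\frac{D\lambda_\ell^2}{T_k},$$

and Proposition 3.1(a) gives (9) and (10).

Finally, if $\eta=0$ or the stepsizes are equal, then $c_1=\dots=c_k$. Thus $c_i^2S_k=T_k$, and (10) allows $\ell=i$. If all the $\varepsilon_j$ vanish, any $\ell$ will do. $\square$

Equal weights in (11) give [6, Corollary 3.1], with one index for both best-iterate bounds.

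**Corollary 3.1** *In the setting of Theorem 3.1, suppose that $\lambda_j\ge\underline\lambda>0$ for all $j$, and put $\underline\theta:=1+2\underline\lambda\eta$. Then, for every $k\ge1$:*

*(a) $\|x^*-x_k\|\le\underline\theta^{-k/2}\|x^*-x_0\|$ and*

$$\|v_k\|\le\frac{d_0}{\underline\lambda}\sqrt{\frac{1+\sigma}{(1-\sigma)\,\underline\theta^{k-2}}},\qquad \varepsilon_k\le\frac{\sigma^2d_0^2}{2(1-\sigma^2)\,\underline\lambda\,\underline\theta^{k-1}};$$

*(b) if $\eta>0$, some $i\le k$ satisfies both*

$$\|v_i\|\le d_0\sqrt{\frac{1+\sigma}{1-\sigma}\cdot\frac{2\eta\,\underline\theta}{\underline\lambda\,(\underline\theta^k-1)}}\qquad\text{and}\qquad \varepsilon_i\le\frac{\eta\sigma^2d_0^2}{(1-\sigma^2)(\underline\theta^k-1)}.$$

*Proof* We have $\mu_j\ge\underline\theta^j$ and

$$\frac{c_j}{\lambda_j}=\frac1{\lambda_j}+\sigma\sqrt{\frac1{\lambda_j^2}+\frac{2\eta}{\lambda_j}}\le\frac{1+\sigma\sqrt{\underline\theta}}{\underline\lambda}\le\frac{(1+\sigma)\sqrt{\underline\theta}}{\underline\lambda}.$$

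Inserting these in (7) and (8) proves (a).

For (b), take $t_j=1$ in (11). Since $\sum_{j\le k}\mu_{j-1}\ge(\underline\theta^k-1)/(2\underline\lambda\eta)$, some $i\le k$ satisfies $r_i^2\le2\underline\lambda\eta D/(\underline\theta^k-1)$. By Proposition 3.1(a),

$$\|v_i\|\le\frac{(1+\sigma)\sqrt{\underline\theta}}{\underline\lambda}\,r_i,\qquad \varepsilon_i\le\frac{\sigma^2r_i^2}{2\underline\lambda},$$

and both bounds follow. $\square$

The variants of the methods of Tseng and Korpelevich in [6, Sections 4 and 5] use constant stepsizes and take their rates from this corollary. The distinction between $i$ and $\ell$ therefore does not affect them.

## 4 An Example without a Common Index

This section is not used in the proofs above. It shows that Theorem 3.1(b) cannot be strengthened by requiring $i=\ell$, as a literal reading of [6, Theorem 3.1(b)] would do.

**Proposition 4.1** *There are a problem satisfying A.1–A.3 and a run of Algorithm 1 for which, at $k=2$, no choice $i=\ell$ satisfies (9).*

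*Proof* Let $X=\mathbb R$, $A(x)=x/2$ and $\eta=1/2$. Let $B$ be the normal cone operator of $]-\infty,0]$, so that $b'\in B(x')$ means $x'\le0$, $b'\ge0$ and $b'x'=0$. The only solution of (3) is $0$. Take $\sigma=\sigma_1=\sigma_2=1/2$ and $x_0=196$, so that $d_0=196$, and consider these two iterations:

| $j$ | $\lambda_j$ | $\theta_j$ | $c_j$ | $y_j$ | $v_j$ | $\varepsilon_j$ | $x_j$ |
|---|---|---|---|---|---|---|---|
| 1 | $195$ | $196$ | $8$ | $0$ | $1568/195$ | $0$ | $-7$ |
| 2 | $3$ | $4$ | $2$ | $-3$ | $-4/3$ | $1/2$ | $-3$ |

For $j=1$, we have $v_1\in[0,\infty[\;=A(0)+B(0)$. The inequality in (4) reads $1372^2/196\le196^2/4$, and both sides equal $98^2$. The update (5) gives $x_1=(196-1568)/196=-7$.

For $j=2$, we have $v_2=A(-3)+1/6$. Moreover $1/6\in B^{[1/2]}(-3)$, because $b'\in B(x')$ implies

$$\Big(\frac16-b'\Big)(-3-x')=-\frac12-\frac{x'}6+3b'\ge-\frac12.$$

The inequality in (4) reads $0+3\le4$, and (5) gives $x_2=(-7+4-9)/4=-3$. So both iterations are admissible, and the run can be continued by exact proximal steps.

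Here $D=\frac43\cdot196^2$ and $\mu_1=196$. Therefore

$$S_2=\Big(\frac{195}8\Big)^2+441>1000,\qquad T_2=195^2+9\cdot196=39789>196^2.$$

The first bound in (9) fails at index 1, since

$$\sqrt{\frac D{S_2}}<\frac{196}{\sqrt{750}}<8<|v_1|.$$

The second bound fails at index 2, since

$$\frac{\sigma^2D\lambda_2}{2T_2}=\frac{196^2}{2T_2}<\frac12=\varepsilon_2. \qquad\square$$

## 5 Conclusions

With the origin at $y_k$, the update and the error criterion of the Alves–Svaiter method reduce to the two relations in (6), and the descent inequality is a single expansion of squares. Summing it gives every bound in their main theorem, under the original hypotheses and with the original constants. The only assertion not recovered is that the two best-iterate bounds always hold at the same index. Proposition 4.1 disproves that assertion, and Theorem 3.1(c) replaces it.
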